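\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}

\title{Sharp Limits on Lag Weighting for\\Unique Autocorrelation-Based Timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wald inference for a least-squares fit of $p^k$ to an autocorrelation function assumes a unique minimizer with positive curvature. We determine how far fixed nonnegative lag weights $w_k$ can remove this assumption. Weights with $w_1>0$ are called regular if the minimizer is unique, on every compact parameter interval, for every Gaussian ARMA process with positive spectral density. Positive curvature at interior minimizers then follows. Equal weights on $K\geq2$ lags are not regular, and for $K=36$ we construct a process at which the full-curvature $95\%$ interval has limiting coverage $4.5\%$. Regularity has an exact cost. For an AR(1) signal with timescale $\tau$ and variance share $c$ in white noise, the supremum over regular weights of the ratio of the population fitted timescale to $\tau$ tends to $\max(2c-1,0)$ as $\tau\to\infty$. The harmonic weights $1/k$ attain this limit. Regular weights also satisfy $\sum_{k\leq n}kw_k\leq Cnw_1$ with an absolute constant, and this order is attained in every finite window. If uniqueness is required only above some minimum timescale, the bound becomes $n(\log n)^{\kappa_*+o(1)}$, where $\kappa_*=32(\log2)/\pi^2\approx2.247$. The exponent is sharp: for $\kappa>0$, the weights $(\log k)^\kappa/k$ meet the weaker requirement exactly when $\kappa\leq\kappa_*$.
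\end{abstract}

\section{Introduction}\label{sec:introduction}
A timescale can be defined by projecting an autocorrelation function (ACF) onto the curves $p^k$ and reporting $-1/\log|p|$. The definition is meant to apply whether or not the process is autoregressive, and it is used in this way for functional magnetic resonance imaging \cite{Riegner}. It requires the projection to be single-valued.

Sim \cite{Sim} shows that the sandwich variance of the equally weighted $K$-lag fit must use the full curvature of the objective. That analysis assumes a unique interior minimizer with positive curvature \cite[Assumption~2.1]{Sim}, which is a condition on the unknown process. The condition is automatic for $K=1$, but the lag-one timescale is severely shortened by observation noise. We ask how much weight can be moved to longer lags while keeping the condition automatic, and how much tolerance of noise this can buy.

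Unique identification is a standard hypothesis in misspecified least squares \cite{White}, and the dependence of the target on the weighting is well known \cite{HallInoue}. Uniqueness for particular classes of functions has been studied in rational $H^2$ approximation, where the amplitudes are free and the weights are equal \cite{BW,Baratchart}. Losses with a unique minimizer for every distribution are the subject of property elicitation \cite{Steinwart,FF}, from which we adapt a separation argument. One positive answer to our question is classical in another form. With weights $1/k$, the projection is the conformal barycenter of the spectral measure \cite{DouadyEarle}, equivalently its wrapped Cauchy likelihood fit \cite{KentTyler}, and its uniqueness is known. We know of no earlier converse that restricts the possible weights.

We prove three converses for fixed nonnegative weights, without assuming that they are monotone or smooth. Among weights with $w_1>0$ that always give uniqueness, harmonic weights minimize the attenuation of long timescales by white noise (Theorem~\ref{thm:noise}). They are also, in a cumulative sense, the heaviest such weights up to a constant (Theorem~\ref{thm:linear}). When uniqueness is required only at long timescales, a logarithmic factor can be gained, and we find its exact exponent (Theorem~\ref{thm:log}).

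\section{Weighted autocorrelation projection}\label{sec:theory}
A \emph{correlation sequence} is a sequence $\rho_k=\int\cos(k\omega)\,dF(\omega)$, $k\geq1$, where $F$ is a probability measure on $[0,\pi]$. Let $\F$ be the set of correlation sequences of stationary Gaussian ARMA processes with strictly positive spectral density. Both sets are convex.

Throughout, the weights are nonnegative, not all zero, and satisfy $\limsup_k w_k^{1/k}\leq1$. Finite windows are included. Put $a_k=kw_k$. After dropping a term free of $p$, the objective $\sum_kw_k(\rho_k-p^k)^2$ becomes
\[
 S(p;\rho)=\sum_{k\geq1}w_k(p^{2k}-2\rho_kp^k),\qquad |p|<1.
\]
Its score, full curvature, and Gauss--Newton curvature are
\begin{align}
 G(p;\rho)&=-\tfrac12\partial_pS=\sum_ka_kp^{k-1}(\rho_k-p^k),\notag\\
 A(p;\rho)&=\tfrac12\partial_p^2S
 =\sum_ka_k\{(2k-1)p^{2k-2}-(k-1)\rho_kp^{k-2}\},\label{eq:A}\\
 q(p)&=\sum_kka_kp^{2k-2}.\notag
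\end{align}
The quantities $S$, $G$, and $A$ are affine in $\rho$. For the AR(1) sequence $m(p)=(p^k)_{k\geq1}$, we have $G(p;m(p))=0$ and $A(p;m(p))=q(p)$.

\subsection{Regularity and exact curvature}
\begin{definition}
The weights are \emph{regular on} an open interval $I\subset(-1,1)$ if $S(\cdot\,;\rho)$ has exactly one minimizer over $\mathcal P$ for every compact interval $\mathcal P\subset I$ and every $\rho\in\F$. They are \emph{regular} if $w_1>0$ and they are regular on $(0,1)$. They are \emph{eventually regular} if they are regular on $(p_0,1)$ for some $0\leq p_0<1$.
\end{definition}
The condition $w_1>0$ is needed for positive curvature at white noise. We show below that regular weights are regular on all of $(-1,1)$.

\begin{proposition}[Uniqueness and curvature]\label{prop:equiv}
Suppose $q>0$ on $I$. The following are equivalent.
\begin{enumerate}
\item[(i)] The weights are regular on $I$.
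\item[(ii)] For every correlation sequence $\rho$ and $p\in I$, $G(p;\rho)=0$ implies $A(p;\rho)\geq0$.
\item[(iii)] For every $\rho\in\F$ and $p\in I$, $G(p;\rho)=0$ implies $A(p;\rho)>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume (i), and let $G(p;\rho)=0$ with $\rho\in\F$. Choose $p_-<p<p_+$ in $I$ so close to $p$ that $\pm G(p;m(p_\pm))>0$. The minimizer over $[p_-,p_+]$ for $(1-t)\rho+tm(p_+)$ is unique, hence continuous in $t$. It equals $p_+$ at $t=1$. For $t>0$ it cannot equal $p$, where the score is nonzero. At $t=0$ it is therefore at least $p$. Using $p_-$ shows that it is at most $p$. Thus $p$ is the minimizer and $A(p;\rho)\geq0$.

A general correlation sequence is the pointwise limit of $(1-1/n)(1-k/n)_+\rho_k$, which lies in $\F$. If $G(p;\rho)=0$, mixing these approximants with a vanishing proportion of $m(p_+)$ or $m(p_-)$ makes their scores zero at $p$. Dominated convergence gives (ii).

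Assume (ii), and let $\rho\in\F$ have zero score at $p$. Its spectral density is bounded away from zero, so $\rho=tm(p)+(1-t)\rho'$ for some $t\in(0,1)$ and some correlation sequence $\rho'$. Then $G(p;\rho')=0$ and $A(p;\rho)\geq tq(p)>0$. Finally, two minimizers would enclose a local maximum, so (iii) implies (i).
\end{proof}

Failure of regularity affects every estimator. Suppose that $p_1\neq p_2$ both minimize $S(\cdot\,;\rho)$ over $\mathcal P\subset(0,1)$, with $\rho\in\F$. For $0<t\leq1$, the sequence $(1-t)\rho+tm(p_i)$ has the unique target $p^\star=p_i$. As $t\downarrow0$, the two Gaussian laws of a sample of length $T$ merge in total variation. Hence, for every $T$ and every estimator $\widetilde p$,
\[
 \sup\Pr\{|\widetilde p-p^\star|\geq|p_1-p_2|/2\}\geq\tfrac12,
\]
where the supremum is over processes in $\F$ that have a unique target in $\mathcal P$.

\subsection{A monotone ratio}
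For $p>0$ write $p=e^{-s}$, so that the timescale is $1/s$. Define
\begin{gather*}
 \varphi(s)=\sum_ka_ke^{-ks},\qquad
 \varphi_\rho(s)=\sum_ka_k\rho_ke^{-ks},\\
 N(s)=\varphi(s)-\varphi(2s),\qquad
 Q_\rho(s)=\frac{\varphi(s)-\varphi_\rho(s)}{N(s)}.
\end{gather*}
The function $\varphi$ is analytic in the right half-plane. We write $Q_\omega$ when $\rho_k=\cos k\omega$, so that $Q_\rho=\int Q_\omega\,dF(\omega)$. Since $pG=N(1-Q_\rho)$,
\begin{equation}\label{eq:AQ}
 G(p;\rho)=0\iff Q_\rho(s)=1,\qquad\text{and then}\qquad
 p^2A(p;\rho)=-N(s)Q_\rho'(s).
\end{equation}

\begin{lemma}\label{lem:monotone}
Let $J=\{s>0:e^{-s}>p_0\}$, where $0\leq p_0<1$. If $Q_\omega'\leq0$ on $J$ for every $\omega$, the weights are regular on $(p_0,1)$. If the weights are regular on $(p_0,1)$, then $\max(1,Q_\rho)$ is nonincreasing on $J$ for every correlation sequence $\rho$.
\end{lemma}
\begin{proof}
The first assertion follows from \eqref{eq:AQ} and Proposition~\ref{prop:equiv}. For the second, suppose $Q_\rho(s)>1$ and put $t=1/Q_\rho(s)$. The correlation sequence $t\rho_k+1-t$ has ratio $tQ_\rho$, which equals one at $s$. Hence $Q_\rho'(s)\leq0$.
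\end{proof}

We shall also use
\[
 r(s)=\frac{\varphi(2s)}{\varphi(s)},\qquad
 U(s)=\frac1{1-r(s)},\qquad
 \nu(s)=-\frac{s\varphi'(s)}{\varphi(s)},\qquad
 \psi(s)=s\varphi(s).
\]
White noise has $Q_\rho=U>1$, and $sr'(s)/r(s)=\nu(s)-\nu(2s)$. For weights regular on $(p_0,1)$, it follows that
\begin{equation}\label{eq:white}
 r\text{ and }U\text{ are nonincreasing on }J,\qquad
 \nu(s)\leq\nu(2s)\quad(s\in J).
\end{equation}

For regular weights, $Q_\pi=2\{1+(1-a_2/a_1)p+O(p^2)\}$ as $p\downarrow0$. Lemma~\ref{lem:monotone} therefore gives
\begin{equation}\label{eq:nyquist}
 Q_\pi(s)\geq2\quad(s>0),\qquad a_2\leq a_1.
\end{equation}
In particular, $A(0;\rho)=a_1-a_2\rho_2\geq0$. The symmetry $(p,\rho_k)\mapsto(-p,(-1)^k\rho_k)$ and Proposition~\ref{prop:equiv} now give regularity on $(-1,1)$. Thus the regular weights are exactly those for which every stationary point has positive curvature for every $\rho\in\F$.

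The next lemma makes later estimates uniform in the weights.

\begin{lemma}\label{lem:start}
Regular weights satisfy $\varphi(3)\leq w_1$ and $r(s)\geq1/32$ for $0<s\leq3$.
\end{lemma}
\begin{proof}
Normalize $a_1=1$. We first show that $a_k\leq7^{k-1}$ for all $k$. Otherwise $1/p=\sup_{k\geq2}a_k^{1/(k-1)}$ exceeds $7$ and is attained at some $n\geq2$. Then $a_kp^k\leq p$ for all $k$, with equality at $k=1$ and $k=n$. Put $x=p^{-1}\sum_ka_kp^{2k}\leq\sum_kp^k<1/6$. Take $\rho_1=x-1/4$, $\rho_n=1/4$, and all other $\rho_k=0$. This is a correlation sequence because $\sum_k|\rho_k|\leq1/2$. It has $G(p;\rho)=0$, while \eqref{eq:A} gives
\[
 pA(p;\rho)\leq\sum_k(2k-1)p^k-\frac{n-1}4<\frac29-\frac14<0.
\]
This contradicts Proposition~\ref{prop:equiv}. With $p=e^{-3}$, we now have $\varphi(3)\leq p/(1-7p)<1$ and $r(3)\geq p(1-7p)>1/32$. Apply \eqref{eq:white}.
\end{proof}

\section{Equal and harmonic weights}\label{sec:examples}
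By \eqref{eq:nyquist}, regularity requires $w_2\leq w_1/2$. Equal weights on $K\geq2$ lags therefore fail. The following example shows the effect on the interval of \cite{Sim}. Slow rates of this type are familiar from models with singular information \cite{Rotnitzky}.

Let $\widehat p$ be the fit to the sample ACF $\widehat\rho$ of $T$ observations, and put $\widehat A=A(\widehat p;\widehat\rho)$. Let $\Omega$ be the limiting variance of $\sqrt T\,G(p^\star;\widehat\rho)$.

\begin{proposition}[A degenerate counterexample]\label{prop:flat}
Take $w_k=\mathbf1_{\{k\leq K\}}$ with $K\geq3$, and let $d$ be the largest odd integer not exceeding $K$. For every sufficiently small $p^\star>0$, there is a Gaussian autoregression of order at most $K$ with unique minimizer $p^\star$ and the following property. If the compact parameter interval contains $p^\star$ in its interior and $\widehat\Omega\to_p\Omega$, the interval $\widehat p\pm z_{0.975}(\widehat\Omega/T)^{1/2}/\widehat A$ has limiting coverage
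\[
 2\Phi(z_{0.975}/d)-1.
\]
\end{proposition}
\begin{proof}
Let $h(p)=\sum_{k\leq K}p^{2k}$. For $1\leq k\leq K$, let $2\rho_k$ be the coefficient of $p^k$ in the degree-$d$ Taylor polynomial of $h$ at $p^\star$. At $p^\star=0$, this gives $\rho_k=1/2$ for even $k<K$ and zero otherwise. With $\rho_0=1$, we then have
\[
 2\sum_{i,j=0}^K\rho_{|i-j|}x_ix_j
 =\sum_ix_i^2+\Big(\sum_{i\text{ even}}x_i\Big)^2
 +\Big(\sum_{i\text{ odd}}x_i\Big)^2
 -2x_0x_K\mathbf1_{\{K\text{ even}\}}.
\]
This form is positive definite, and it remains so for small $p^\star$. The Yule--Walker equations supply a stable autoregression with these autocorrelations.

The difference $S(p;\rho)-S(p^\star;\rho)$ is the Taylor remainder of $h$. Since $d+1$ is even and $h^{(d+1)}>0$ everywhere, $p^\star$ is the unique minimizer. Moreover, $G(p;\rho)=-b_0(p-p^\star)^d\{1+O(|p-p^\star|)\}$ with $b_0>0$.

The sample ACF satisfies $\widehat\rho-\rho=O_p(T^{-1/2})$ on the first $K$ lags, and $\xi_T=\sqrt T\,G(p^\star;\widehat\rho)$ is asymptotically normal with mean zero and variance $\Omega>0$ \cite[Appendices~A.1--A.2]{Sim}. Thus $\widehat p\to_pp^\star$, and the sample first-order condition gives $b_0\sqrt T(\widehat p-p^\star)^d=\xi_T+o_p(1)$. Also,
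\[
 \widehat A=db_0(\widehat p-p^\star)^{d-1}\{1+o_p(1)\}+O_p(T^{-1/2}).
\]
Hence $\sqrt T\widehat A(\widehat p-p^\star)=d\,\xi_T+o_p(1)$.
\end{proof}
For $K=36$, the main window in \cite{Sim}, the limiting coverage is about $4.5\%$.

For the harmonic weights $w_k=1/k$, summing the series gives
\[
 S(p;\rho)=\int\log\frac{1-2p\cos\omega+p^2}{1-p^2}\,dF(\omega).
\]
This is the objective behind the conformal barycenter and the wrapped Cauchy fit \cite{DouadyEarle,KentTyler}. Its regularity can be read from Lemma~\ref{lem:monotone}, because
\begin{equation}\label{eq:harmonic}
 N(s)=\frac1{2\sinh s},\qquad
 Q_\omega(s)=1-\cos\omega+\frac{\sin^2\omega}{\cosh s-\cos\omega}.
\end{equation}
A taper gives a version with finitely many lags.

\begin{proposition}[Regular finite windows]\label{prop:taper}
There is an absolute constant $b>0$ such that, for every $K\geq1$, the weights
\begin{equation}\label{eq:taper}
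 w_k=k^{-1}e^{-bk/K}\mathbf1_{\{k\leq K\}}
\end{equation}
are regular.
\end{proposition}
The proof is in Appendix~\ref{app:taper}. For these weights and $\rho\in\F$, we have $G(-1;\rho)>0>G(1;\rho)$. The objective thus has exactly one stationary point in $(-1,1)$, and it is a minimizer with positive curvature.

\section{Attenuation by observation noise}\label{sec:noise}
Consider the observation-noise family of \cite{Sim}. An AR(1) signal with timescale $\tau$ accounts for a share $c\in(0,1)$ of the variance, and independent white noise accounts for the rest. Then $\rho_k=ce^{-k/\tau}$ and
\begin{equation}\label{eq:noise-score}
 pG(p;\rho)=c\,\varphi(s+1/\tau)-\varphi(2s).
\end{equation}
For regular weights, this is negative for $s\leq1/\tau$ and positive for large $s$. Its zero is unique by Proposition~\ref{prop:equiv}. Let $\tau_w^\star<\tau$ be the corresponding timescale.

\begin{theorem}[The cost of regularity]\label{thm:noise}
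For every $c\in(0,1)$,
\[
 \lim_{\tau\to\infty}\ \sup_{w\ \mathrm{regular}}\frac{\tau_w^\star}{\tau}
 =\max(2c-1,0).
\]
The limit is attained by harmonic weights, and by \eqref{eq:taper} when $K/\tau\to\infty$. If $c<1/2$, then $\tau_w^\star$ is bounded, over all $\tau$ and all regular weights, by a constant depending only on $c$.
\end{theorem}
The supremum allows the weights to be chosen with knowledge of $c$ and $\tau$. The proof rests on the fact that suitable scaling limits of $\varphi$ have nonnegative real part.

\begin{lemma}[Scaling limits]\label{lem:limit}
Consider a sequence of weight sequences, indexed by $n$ and all regular on the same interval $(p_0,1)$. Suppose $t_n\to0$ and $r_n(xt_n)\to\bar r\in(0,1]$ for every $x>0$. Then a subsequence of $g_n(z)=\varphi_n(t_nz)/\varphi_n(t_n)$ converges locally uniformly on $\Re z>0$. Its limit satisfies $g(1)=1$ and $g(2x)=\bar rg(x)$, and $xg(x)$ is nondecreasing on $(0,\infty)$.
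\end{lemma}
\begin{proof}
We have $|g_n(z)|\leq g_n(\Re z)$, the functions $g_n$ decrease on the positive axis, and $g_n(2^{-j})\to\bar r^{-j}$. Montel's theorem gives the subsequence, and the two identities follow. If $\bar r=1$, monotonicity forces $g=1$.

Suppose $\bar r<1$, so that $g(x)\to\infty$ as $x\downarrow0$. Fix $\alpha>0$ and $\omega\in\mathbb R$, and take $\rho_k=e^{-k\alpha t_n}\cos(k\omega t_n)$. Then
\[
 Q_\rho(xt_n)\longrightarrow
 \overline Q(x)=\frac1{1-\bar r}\left\{1-\frac{\Re g(x+\alpha+i\omega)}{g(x)}\right\}.
\]
By Lemma~\ref{lem:monotone}, $\max(1,\overline Q)$ is nonincreasing. Its limit at zero is $1/(1-\bar r)$, so $\Re g(x+\alpha+i\omega)\geq0$. Thus $\Re g$ is a nonnegative harmonic function on the half-plane. Harnack's inequality gives $g(y)/g(x)\geq x/y$ for $y>x>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
We first show that
\begin{equation}\label{eq:exponent}
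 \limsup_{s\downarrow0}\ \sup_{w\ \mathrm{regular}}\nu(s)\leq1.
\end{equation}
Otherwise there are regular weights and $s_n\to0$ with $\nu_n(s_n)\geq1+\eta$ for some $\eta>0$. Choose integers $m_n\to\infty$ with $2^{m_n^2}s_n\to0$, and split $[0,m_n^2]$ into $m_n$ intervals of length $m_n$. By \eqref{eq:white}, the function $u\mapsto r_n(2^us_n)$ varies by at most $1/m_n$ on one of them. Let $j_n$ be the integer part of its midpoint, and put $t_n=2^{j_n}s_n$. By Lemma~\ref{lem:start}, a subsequence satisfies the hypotheses of Lemma~\ref{lem:limit} with $\bar r\geq1/32$. Along a further subsequence, \eqref{eq:white} gives
\[
 \nu_n(s_n)\leq\nu_n(t_n)\longrightarrow-g'(1)\leq1,
\]
a contradiction.

Now put $s=1/\tau_w^\star$ and $y=\tau_w^\star/\tau\in(0,1)$. By \eqref{eq:noise-score} and \eqref{eq:exponent}, uniformly over regular weights as $s\to0$,
\[
 \log\frac1c=\int_{(1+y)s}^{2s}\nu(u)\frac{du}u
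 \leq\{1+o(1)\}\log\frac2{1+y}.
\]
Hence $y\leq2c-1+o(1)$ whenever $\tau_w^\star\to\infty$. This proves the upper bound and the assertion for $c<1/2$.

For both stated choices of weights, $\varphi(x/\tau)/\tau\to1/x$ for each $x>0$. At $s=1/(y\tau)$, the expression \eqref{eq:noise-score} divided by $\tau$ tends to $cy/(1+y)-y/2$. When $c>1/2$, this changes sign at $y=2c-1$, which proves attainment.
\end{proof}

For comparison, equal weights on all lags have $\varphi(s)\sim s^{-2}$. The same calculation gives a stationary point with limiting ratio $2\sqrt c-1$ when $c>1/4$. At the value $c=4/7$ used in \cite{Sim}, this ratio is about $0.51$. No regular weighting has a limiting ratio above $1/7$.

\section{Sharp decay bounds}\label{sec:decay}
\subsection{Regularity at all timescales}
\begin{theorem}[Linear bound]\label{thm:linear}
There is an absolute constant $C$ such that all regular weights satisfy
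\[
 \sum_{k\leq n}kw_k\leq Cnw_1\qquad(n\geq1).
\]
For every $K$, some regular weights supported on $\{1,\ldots,K\}$ have $\sum_kkw_k\geq Kw_1/C$.
\end{theorem}
\begin{proof}
The second assertion follows from Proposition~\ref{prop:taper}. For the first, normalize $w_1=1$ and put
\[
 \varphi_-(s)=\sum_k(-1)^{k+1}a_ke^{-ks},\qquad
 H=\varphi_-/N,\qquad s_*=\inf\{s>0:U(s)\leq2\}.
\]
Then $Q_\pi=U+H$. By \eqref{eq:white} and \eqref{eq:nyquist}, on $(s_*,\infty)$ we have
\begin{equation}\label{eq:range}
 r\leq\tfrac12,\qquad \varphi/2\leq N\leq\varphi,\qquad
 0\leq2-U\leq H\leq2.
\end{equation}

Let $256s_*<s\leq1$ and take $\rho_k=(-e^{-s})^k$. Its ratio is $Q_\rho(u)=U(u)+\varphi_-(u+s)/N(u)$, which exceeds one for $u>s_*$. Lemma~\ref{lem:monotone} gives $Q_\rho(s)\leq Q_\rho(s/256)$. Lemma~\ref{lem:start} and \eqref{eq:range} give
\[
 \frac{N(2s)}{N(s)}\geq\frac{r(s)}2\geq\frac1{64},\qquad
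 \frac{N(257s/256)}{N(s/256)}\leq\frac{2\varphi(s)}{\varphi(s/256)}\leq\frac1{128}.
\]
Consequently,
\[
 H(2s)\leq64\{U(s/256)-U(s)\}+\tfrac12H(257s/256).
\]
Integrate against $ds/s$ over $[t,1]$, where $256s_*<t<1$. The terms in $U$ telescope, and $1\leq U\leq2$ on the range involved. Therefore
\[
 \int_{2t}^2H\,\frac{ds}s
 \leq64\log256+\frac12\int_{2t}^2H\,\frac{ds}s+\log2,
\]
so the integral is at most $1026\log2$. Let $t\downarrow256s_*$. If $s_*>0$, use $2-U\leq1$ on the remaining interval $(s_*,512s_*)$. We obtain
\[
 \int_0^2(2-U)_+\,\frac{ds}s\leq1035\log2.
\]
This bound is immediate if $256s_*\geq1$.

Since $(2-U)_+$ is nondecreasing, $\sum_{j\geq1}\{2-U(2^{-j})\}_+\leq1035$. For $s\leq1$,
\[
 \log\frac{\psi(s)}{\psi(2s)}=\log\frac1{2r(s)}
 \leq\frac{1-2r(s)}{2r(s)}\leq16\{2-U(s)\}_+.
\]
Also $\psi(1)\leq32^2\varphi(4)\leq32^2$. Thus $\psi(2^{-j})$ is bounded by an absolute constant. Finally, $\sum_{k\leq n}a_k\leq e\,\varphi(2^{-j})$ when $2^{j-1}<n\leq2^j$.
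\end{proof}

\subsection{Regularity at long timescales}
The preceding proof uses \eqref{eq:nyquist}, which comes from the behavior of the fit near $p=0$. If short timescales are excluded, that constraint disappears and heavier weights become possible.

\begin{theorem}[Exact logarithmic exponent]\label{thm:log}
Let $\kappa_*=32(\log2)/\pi^2$.
\begin{enumerate}
\item[(a)] Every eventually regular weight sequence satisfies
\[
 \sum_{k\leq n}kw_k\leq n(\log n)^{\kappa_*+o(1)}\qquad(n\to\infty).
\]
\item[(b)] For $\kappa>0$, the weights $w_k=(\log k)^\kappa/k$ are eventually regular if and only if $\kappa\leq\kappa_*$.
\end{enumerate}
\end{theorem}
Appendices~\ref{app:upper} and~\ref{app:log} contain the proof. The constant comes from two effects of the same order. For the weights in (b), put $L=\log(1/s)$. The slow drift of $\nu$ contributes about $\kappa(\log2)/L^2$ to a normalized curvature. A spectral component at frequency $\omega=ys$, with $y$ large, contributes about
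\[
 \frac2{y^2}-\frac{\kappa\pi}{2yL}.
\]
The minimum of this expression is $-\kappa^2\pi^2/(32L^2)$, and the two contributions cancel at $\kappa=\kappa_*$. Part (a) shows that no other shape of the weights improves the exponent.

\section{Discussion}\label{sec:discussion}
\subsection{Implications for autocorrelation-based inference}
Using the full curvature corrects the variance when that curvature is positive. Proposition~\ref{prop:flat} shows that, for equal weights, positivity is a real restriction even among Gaussian autoregressions with a unique target. The weights \eqref{eq:taper} remove the restriction on $\F$ for any fixed window. They also change the target, and Theorem~\ref{thm:noise} shows that every regular weighting must strongly attenuate long timescales when the noise share is substantial. If noise carries more than half of the variance, a regular fit reports a bounded timescale however persistent the signal is.

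\subsection{Limitations}
The results concern the unit-amplitude curve $p^k$ and fixed nonnegative lag weights. They do not cover free amplitudes, general weighting matrices, or weights that depend on the process being fitted. Heavier weights may give uniqueness on classes smaller than $\F$. The condition $w_1>0$ matters in Theorem~\ref{thm:noise}: a fit to one lag much longer than $\tau$ has little attenuation, although its curvature vanishes at white noise.

The constant obtained in Theorem~\ref{thm:linear} is far too large for numerical use. Theorem~\ref{thm:log} does not give an explicit $p_0$, and we have not shown that its $o(1)$ can be replaced by a constant factor. Regularity is a population property and does not guarantee finite-sample calibration.

\subsection{Conclusion}
Lag weighting can make uniqueness and positive curvature automatic for Gaussian ARMA processes with positive spectral density. Harmonic weights mark the limit of this approach, both in cumulative weight and in attenuation by white noise. Restricting attention to long timescales relaxes the weight bound by a logarithmic factor with exponent $32(\log2)/\pi^2$.

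\appendix
\section{Finite-window and logarithmic calculations}

\subsection{Tapered harmonic weights}\label{app:taper}
We prove Proposition~\ref{prop:taper}. The case $K=1$ is immediate, so let $K\geq2$. Put $\sigma=b/K$ and $u=s+\sigma$, and fix $\omega\in(0,\pi]$. Then $Q_\omega=D_K/N_K$, where
\[
 D_K=\sum_{k\leq K}e^{-uk}(1-\cos k\omega),\qquad
 N_K=\sum_{k\leq K}e^{-uk}(1-e^{-sk}).
\]
With primes denoting derivatives in $s$, it suffices to show that $-D_K'/D_K\geq-N_K'/N_K$.

The ratio $-N_K'/N_K$ is a weighted mean of $k-k/(e^{sk}-1)$, which increases in $k$. It is therefore at most $-N_\infty'/N_\infty$. Since
\[
 N_\infty=\frac{\sinh(s/2)}{2\sinh(u/2)\sinh(u-\sigma/2)},
\]
we obtain
\begin{align}
 \coth u+\frac{N_K'}{N_K}
 &\geq\sinh(\sigma/2)\left\{\frac1{2\sinh(s/2)\sinh(u/2)}
 -\frac1{\sinh(u-\sigma/2)\sinh u}\right\}\notag\\
 &\geq\frac{\sinh(\sigma/2)}{4\sinh(s/2)\sinh(u/2)}
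 \geq\frac{\sigma}{2u^2e^u}.\label{eq:slack}
\end{align}
Here we used $u-\sigma/2\geq s$, $\sinh x\geq2\sinh(x/2)$, and $x\leq\sinh x\leq xe^x$.

Next,
\[
 D_\infty=\frac{\coth(u/2)(1-\cos\omega)}{2(\cosh u-\cos\omega)},
\]
and \eqref{eq:harmonic} gives $-D_\infty'/D_\infty\geq\coth u$. The bound $1-\cos k\omega\leq\min\{2,k^2(1-\cos\omega)\}$ yields
\[
 \frac{1-\cos k\omega}{D_\infty}
 \leq2\tanh(u/2)\{k^2(\cosh u-1)+2\}
 \leq\tfrac12ue^u(k^2u^2+4).
\]
Because $D_K\leq D_\infty$,
\[
 -\frac{D_K'}{D_K}\geq-\frac{D_K'}{D_\infty}
 \geq\coth u-\frac{e^u}2\sum_{k>K}\{(ku)^3+4ku\}e^{-uk}.
\]
In view of \eqref{eq:slack}, it is enough that
\[
 \sigma\geq u^2\sum_{k>K}\{(ku)^3+4ku\}e^{-u(k-2)}.
\]
For $k\geq3$ we have $k-2\geq k/3$. With $C_1=\sup_{x\geq0}(x^3+4x)e^{-x/12}$, the right side is at most
\[
 C_1u^2\sum_{k>K}e^{-uk/4}\leq4C_1ue^{-uK/4}\leq16C_1/K.
\]
Thus $b=16C_1$ suffices.\qed

\subsection{The logarithmic upper bound}\label{app:upper}
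We prove Theorem~\ref{thm:log}(a). As at the end of the proof of Theorem~\ref{thm:linear}, it suffices to show that
\begin{equation}\label{eq:goal}
 \log\psi(2^{-j})\leq\{\kappa_*+o(1)\}\log j.
\end{equation}

\paragraph{Reduction to slow variation.}
If $r(s)\geq1/2$ for some $s\in J$, then \eqref{eq:white} shows that $\psi(2^{-j})$ is eventually nonincreasing, and \eqref{eq:goal} holds. Assume instead that $r<1/2$ on $J$. Apply Lemma~\ref{lem:limit} to the fixed weights and any $t_n\to0$, with $\bar r=r(0+)\in(0,1/2]$. It forces $\bar r=1/2$ and $g(x)=1/x$. Hence $\psi(xs)/\psi(s)\to1$ as $s\to0$, locally uniformly in $x>0$.

Put $\delta=2-U$. On $J$ we have $\delta>0$ and $\delta'\geq0$. Also $\delta(0+)=0$ and
\begin{equation}\label{eq:step}
 \log\frac{\psi(s)}{\psi(2s)}
 =\log\frac{1-\delta(s)/2}{1-\delta(s)}
 =\{\tfrac12+o(1)\}\delta(s).
\end{equation}

Let $\mathcal A(x)=\sum_{k\leq x}a_k$. Since $a_k\geq0$ and $\varphi(s)=\psi(s)/s$ with $\psi$ slowly varying, Karamata's Tauberian theorem gives $\mathcal A(x)\sim x\psi(1/x)$ \cite[Theorem~1.7.1]{BGT}. Monotonicity and Potter's bound give $\mathcal A(t/\alpha)/\mathcal A(1/\alpha)=O(1+t^2)$, uniformly in $t>0$ for small $\alpha$ \cite[Theorem~1.5.6]{BGT}. Let $h$ be a $C^1$ function on $[0,\infty)$ with $|h|+|h'|=O\{(1+t)^{-4}\}$. Integration by parts and dominated convergence give
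\begin{equation}\label{eq:karamata}
 \alpha\sum_ka_kh(\alpha k)=\psi(\alpha)\left\{\int_0^\infty h(t)\,dt+o(1)\right\}
 \qquad(\alpha\to0).
\end{equation}
In particular, $N(s)\sim\psi(s)/(2s)$ and $-N'(s)\sim\psi(s)/(2s^2)$.

\paragraph{A narrow-band test spectrum.}
Fix $\eta>0$, and let $W$ have a smooth density supported in $[1,1+\eta]$. Put $R(t)=\E\cos(tW)$ and $R_1(t)=\E\{\sin(tW)/W\}$. The functions $R$ and $R_1(t)/t$ are Schwartz functions. Inserting $e^{-\epsilon t}$ and letting $\epsilon\downarrow0$ gives
\[
 B_1:=\int_0^\infty\frac{R_1(t)}t\,dt=\frac\pi2\,\E W^{-1},\qquad
 B_2:=-\int_0^\infty tR(t)\,dt=\E W^{-2}.
\]
Define $Z(\alpha)=\sum_kw_kR_1(\alpha k)$. Then $Z'(\alpha)=\sum_ka_kR(\alpha k)$, and \eqref{eq:karamata} gives $Z(\alpha)\sim B_1\psi(\alpha)$.

Take $\rho_k=R(\alpha k)$ with $\alpha=Ms$. The following estimates hold whenever
\begin{equation}\label{eq:regime}
 \alpha\to0,\qquad M\to\infty,\qquad\psi(\alpha)/\psi(s)\to1.
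\end{equation}
For $0\leq u\leq s$ we have $|e^{-uk}-1|\leq\alpha k/M$. Apply \eqref{eq:karamata} to $tR(t)$, and to $(1+t)^{-4}$ for the error term. This gives $\varphi_\rho'(u)=\alpha^{-2}\psi(\alpha)\{B_2+o(1)\}$ uniformly in $u$. Therefore
\begin{equation}\label{eq:test}
 \varphi_\rho(s)=Z'(\alpha)+s\alpha^{-2}\psi(\alpha)\{B_2+o(1)\}.
\end{equation}
This is $O\{\psi(\alpha)/\alpha\}=o\{N(s)\}$, so $Q_\rho=2-\delta-\varphi_\rho/N$ exceeds one at $s$. Lemma~\ref{lem:monotone} gives $Q_\rho'(s)\leq0$, with $\rho$ held fixed. Equivalently,
\[
 -\varphi_\rho(s)\leq\frac{N(s)}{-N'(s)}\{N(s)\delta'(s)+\varphi_\rho'(s)\}.
\]
Both terms in braces are nonnegative. Substituting \eqref{eq:test} and the asymptotics of $N$, $N'$, and $Z$, we obtain
\begin{equation}\label{eq:differential}
 -\frac{\alpha Z'(\alpha)}{Z(\alpha)}
 \leq\frac{1+o(1)}{B_1}\left\{\frac M2\,s\delta'(s)+\frac{2B_2}M\right\}.
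\end{equation}

\paragraph{Integration over blocks of scales.}
Write $s_j=2^{-j}$ and $\delta_j=\delta(s_j)$. Fix $\theta>0$. For large $j$, put
\[
 j'=j+\lceil\theta/\delta_j\rceil,\qquad
 \mu=\frac{8B_2\log2}{B_1},\qquad
 M=\frac\mu{\delta_j},\qquad
 x=\frac{\delta_{j'}}{\delta_j}\in(0,1].
\]
Since $\delta_j\log M\to0$, the interval $[s_{j'},s_j/M]$ is nonempty. Condition \eqref{eq:regime} holds uniformly on it, because \eqref{eq:step} and slow variation give $\log\{\psi(Ms)/\psi(s)\}=O(\delta_j\log M)+o(1)$.

Integrate \eqref{eq:differential} against $ds/s$ over this interval. By \eqref{eq:step} and the monotonicity of $\delta$, the left side is
\[
 \log\frac{Z(Ms_{j'})}{Z(s_j)}
 =\log\frac{\psi(s_{j'})}{\psi(s_j)}+o(1)\geq\frac{\theta x}2+o(1).
\]
Hence
\[
 \frac{B_1\theta x}2\leq\frac{\mu(1-x)}2+\frac{2B_2\theta\log2}\mu+o(1).
\]
With $\beta=B_1^2/(16B_2\log2)$, this reads $\beta\theta(2x-1)\leq1-x+o(1)$. It follows that $x\leq(1+\beta\theta)/(1+2\beta\theta)+o(1)$, and so
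\[
 \frac1{\delta_{j'}}-\frac1{\delta_j}
 \geq\left\{\frac\beta{1+\beta\theta}-o(1)\right\}(j'-j).
\]
Iterating $j\mapsto j'$ gives $j\delta_j\leq1/\beta+\theta+o(1)$ at the block endpoints. For $j\leq i<j'$, we have $i\delta_i\leq i\delta_j\leq j\delta_j+\theta$. Thus $\limsup_ii\delta_i\leq1/\beta+2\theta$.

Let $\theta\downarrow0$ and $\eta\downarrow0$. Then $1/\beta\to64(\log2)/\pi^2=2\kappa_*$. Summing \eqref{eq:step} over dyadic scales proves \eqref{eq:goal}.\qed

\subsection{Logarithmic weights}\label{app:log}
We prove Theorem~\ref{thm:log}(b). Here $a_k=(\log k)^\kappa$, so part (a) excludes $\kappa>\kappa_*$. Let $0<\kappa\leq\kappa_*$, and put $L=\log(1/s)$ with $s\to0$. By Lemma~\ref{lem:monotone}, it suffices to show that $Q_\omega'(s)\leq0$ for all $\omega\in[0,\pi]$ once $s$ is small.

\paragraph{A uniform expansion.}
Suppose $\Re\zeta\geq s/2$ and $|\zeta|\leq2sL^3$. Put $\Lambda=\log(1/\zeta)=L+O(\log L)$. For $m=0,1$, we claim that
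\begin{equation}\label{eq:expansion}
 (-1)^m\varphi^{(m)}(\zeta)=\frac{\Lambda^\kappa}{\zeta^{m+1}}
 \left\{\sum_{l=0}^2\binom\kappa l\frac{\Gamma^{(l)}(m+1)}{\Lambda^l}+O(L^{-3})\right\}.
\end{equation}
The left side is $\sum_kf(k)$ with $f(t)=t^m(\log t)^\kappa e^{-\zeta t}$. It differs from $\int_1^\infty f$ by at most $\int_1^\infty|f'|=O(s^{-m}L^{\kappa+3})$. Relative to $\Lambda^\kappa\zeta^{-m-1}$, this error is $O(sL^9)$.

The function $f$ is analytic on $\Re t>1$. Rotating the path to $t=1+u/\zeta$ gives
\[
 \int_1^\infty f(t)\,dt=\frac{e^{-\zeta}}{\zeta^{m+1}}
 \int_0^\infty(u+\zeta)^m\{\Lambda+\log(u+\zeta)\}^\kappa e^{-u}\,du.
\]
Values of $u$ outside $[|\zeta|^{1/2},|\zeta|^{-1/2}]$ contribute $O(|\zeta|^{1/2}L^\kappa)$ to the last integral. Inside that interval, $u+\zeta=u\{1+O(|\zeta|^{1/2})\}$ and $|\log u|\leq|\Lambda|/2$. The binomial expansion of $(1+\Lambda^{-1}\log u)^\kappa$, with remainder $O(|\log u|^3/L^3)$, now gives \eqref{eq:expansion}.

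\paragraph{The normalized derivative.}
Put $y=\omega/s$, $z=1+iy$, $g_s(z)=\varphi(sz)/\varphi(s)$, and $\nu_N=-sN'(s)/N(s)$. Direct differentiation gives
\[
 V(y):=-\frac{sN(s)}{\varphi(s)}Q_\omega'(s)
 =\Re\{g_s'(z)+\nu_Ng_s(z)\}+\nu(s)-\nu_N.
\]
Since $\Gamma'(2)-\Gamma'(1)=1$, expansion \eqref{eq:expansion} gives $\nu(s)=1+\kappa/L+c_2/L^2+O(L^{-3})$ for a constant $c_2$. It also gives $r(s)=1/2+O(1/L)$. Hence
\begin{equation}\label{eq:drift}
 \nu(s)-\nu_N=\frac{r(s)}{1-r(s)}\{\nu(2s)-\nu(s)\}
 =\frac{\kappa\log2}{L^2}+O(L^{-3}),
\end{equation}
and $\nu_N=1+O(1/L)$. We show that $V\geq0$ in three frequency ranges.

\paragraph{Low frequencies: $0\leq y\leq1$.}
By \eqref{eq:expansion}, $g_s(z)\to1/z$ uniformly on a complex neighborhood of $\{1+iy:|y|\leq1\}$. Thus $V$ converges in $C^2[-1,1]$ to
\[
 V_0(y)=\Re(z^{-1}-z^{-2})=\frac{2y^2}{(1+y^2)^2}.
\]
Both functions are even and vanish at zero. Therefore $V-V_0=o(1)y^2$ uniformly, and $V\geq0$ for small $s$.

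\paragraph{Intermediate frequencies: $1\leq y\leq L^3$.}
For $\zeta=sz$, write $\Lambda=\lambda-i\vartheta$, where $\lambda=L-\log|z|$ and $\vartheta=\arctan y$. The coefficients in \eqref{eq:expansion} are real, so
\[
 \varphi(sz)=\frac{\lambda^\kappa}{sz}
 \left\{1+\frac{\kappa\Gamma'(1)-i\kappa\vartheta}\lambda+O(L^{-2})\right\},\qquad
 \varphi'(sz)=-\frac{\lambda^\kappa}{s^2z^2}\{1+O(L^{-1})\}.
\]
Taking real parts gives
\[
 \Re\{g_s'(z)+\nu_Ng_s(z)\}
 =\frac{(\lambda/L)^\kappa}{1+y^2}
 \left[\frac{2y^2}{1+y^2}+O(L^{-1})
 -\{\kappa\vartheta+O(L^{-1})\}\frac y\lambda\right].
\]
For $y\leq\sqrt L$ the bracket is positive, and so is $V$ by \eqref{eq:drift}.

For $y\geq\sqrt L$, the bracket is at least $u_1-u_2y$, where $u_1=2-C_2/L$ and $u_2=(\kappa\pi/2+C_2/L)/\lambda$ for a constant $C_2$. Since $(u_1-u_2y)/(1+y^2)\geq-u_2^2/(4u_1)$, equation \eqref{eq:drift} gives
\[
 V(y)\geq\frac{\kappa\log2}{L^2}
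 \left\{1-\frac\kappa{\kappa_*}\left(\frac\lambda L\right)^{\kappa-2}+O(L^{-1})\right\}.
\]
If $\kappa<\kappa_*$, this is positive for small $s$, because $\lambda/L\to1$ uniformly. If $\kappa=\kappa_*$, use $\kappa_*>2$ and $\lambda\leq L-\frac12\log L$. The expression in braces is then at least
\[
 \frac{(\kappa_*-2)\log L}{2L}+O(L^{-1}),
\]
which is again positive for small $s$.

\paragraph{High frequencies: $L^3\leq y\leq\pi/s$.}
The sequences $a_ke^{-sk}$ and $ska_ke^{-sk}$ are unimodal with maxima $O(L^\kappa)$. Summation by parts gives
\[
 |\varphi(s+i\omega)|+s|\varphi'(s+i\omega)|=O(L^\kappa/\omega).
\]
Thus $|g_s(z)|+|g_s'(z)|=O(1/y)=O(L^{-3})$, and $V>0$ by \eqref{eq:drift}.\qed

\end{document}
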